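# Rarely active genes in random gene networks and polynomial lower bounds for the inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins, Hallett and Glass estimated that a random network of $N$ genes with $K$ regulators per gene can be identified from a time series of $O(K2^K\log N)$ samples if it is a Boolean network, and of $O(2^KN\log N)$ samples if it is a continuous-time switching network. These estimates replace the dynamics by a simple random process. We prove that for the actual dynamics both are too small by a power of $N$. For every fixed $K\ge2$, with probability tending to one, exact identification from one time series requires at least $N^{\alpha-o(1)}$ and $N^{1+\alpha-o(1)}$ samples, respectively. Here $\alpha>0$ is explicit and asymptotic to $K2^{-K}$. For the task of observing the full truth tables of all but $N^{o(1)}$ genes in independent post-transient samples of a Boolean network, this exponent is asymptotically optimal as $K$ grows. For switching networks with $K\ge3$, we also show that no polynomial number of samples suffices if a fixed fraction of the genes decorrelates in time, a property that we assume rather than prove.

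**Keywords:** Boolean network; Switching network; Inverse problem; Sample complexity; Lower bound

## 1. Introduction

Boolean networks (Kauffman, 1969) and continuous-time switching networks (Glass, 1975) are simple enough that one can ask precisely how much expression data determines a network. Liang et al. (1998) gave an inference algorithm for Boolean networks. Akutsu et al. (1999) proved that, for fixed $K$, order $\log N$ transitions from independent uniform states are necessary and sufficient.

Time series are harder to analyze, because the network chooses the states at which it is observed. Perkins et al. (2006) modelled the states of a random Boolean network as independent uniform vectors, and those of a random switching network as a random walk on the hypercube. They obtained the estimates $O(K2^K\log N)$ and $O(2^KN\log N)$, compared them with simulations, and gave a counting lower bound of order $2^K+K\log(N/K)$. Abul et al. (2006) derived information-theoretic limits for time series by drawing on the literature on random Boolean networks. For stochastic Glauber dynamics of bounded degree, a logarithmic number of updates per site is known to suffice under nondegeneracy conditions (Bresler et al., 2014; Gaitonde et al., 2024).

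For the deterministic chaotic networks of Perkins et al., we know of no earlier proof or refutation of either estimate. The difficulty is that the usual tree approximation to the dynamics is valid only for a time of order $\log N$.

We avoid this difficulty by studying small subnetworks that receive signals from the rest of the network but send none back. Section 4 shows that a random network contains many such subnetworks that act as combination locks. Whatever the other genes do, they can only guess the combination. Section 5 deduces the polynomial lower bounds and examines the effects of restarts and the sharpness of the exponent. Section 6 proves the conditional superpolynomial bound for switching networks.

Several ingredients have precedents. Combination locks are a classical obstruction to identifying automata (Moore, 1956). Genes with no lasting influence figure in the rigorous work of Lynch (2002). Comparison with a planted model is standard for random structures (e.g. Achlioptas and Coja-Oghlan, 2008). Derrida and Flyvbjerg (1987) studied the recursion for gene biases used in Section 5, and Norrell et al. (2007) studied the propagation of pulses through continuous gene networks.

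## 2. Random Boolean and switching networks

Each gene $i$ has $K\ge2$ ordered *slots*, holding distinct regulators, and a function $f_i:\{0,1\}^K\to\{0,1\}$. Write $f_i(t)$ for its value on the Boolean states of the regulators at time $t$. A Boolean network evolves by $X_i(t+1)=f_i(t)$. A switching network has levels $x_i(t)\in[0,1]$ and evolves by

$$\frac{dx_i}{dt}=f_i(t)-x_i(t),\qquad X_i(t)=\mathbf 1[x_i(t)\ge 1/2].$$

We follow a switching network as long as genes reach the threshold one at a time and switching times do not accumulate. If either condition fails, the time series ends.

We use the ensemble simulated by Perkins et al. (2006). Each gene independently chooses its regulators uniformly, with autoregulation allowed only in Boolean networks. It chooses its function uniformly from the $D$ functions that depend on all $K$ inputs. Initial states are uniform on $\{0,1\}^N$ or $[0,1]^N$, independently of the network.

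Throughout, $\log$ has base 2, and "with high probability" means with probability tending to one as $N\to\infty$ for fixed $K$. Define

$$\kappa=\log D+K\log e-(K-1),\qquad \alpha=\frac{K-1}{\kappa}.$$

For $K=2,3,4,5$, the values of $\alpha$ are approximately $0.19,\ 0.20,\ 0.16,\ 0.11$. Always $0<\alpha<1$, and $\alpha\sim K2^{-K}$ as $K\to\infty$.

## 3. The inverse problem

A *sample* is a pair $(X(t),f(t))$. A Boolean time series gives one sample per step. A switching time series gives one for each interval between switching times.

As in Perkins et al. (2006), data is *sufficient* if each gene has a unique smallest consistent regulator set and a unique consistent function on that set, and both are correct. Call a gene *incomplete* if some combination of states of its true regulators occurs in no sample. That entry of its truth table is then undetermined, so one incomplete gene makes the data insufficient.

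## 4. Locks and their dynamical properties

Fix a reference state $\xi\in\{0,1\}^N$, independent of the network. Unless stated otherwise, $\xi=X(0)$. Gene $v$ is *raised* at time $t$ if $X_v(t)\ne\xi_v$.

A *shape* is a rooted tree with $m$ nodes, each having $K$ ordered slots. A slot either holds a child or is *free*, and the root has no free slots. There are $\ell=(K-1)m+1$ free slots. A placement of the nodes on distinct genes is a *lock* if the following hold.

1. Each non-root gene occupies its prescribed slot in its parent, and the $m$ genes occupy no other slot in the network.
2. The function of the root is parity.
3. There is a *combination* $\sigma\in\{0,1\}^\ell$, with one bit per free slot, such that each non-root gene $v$ has $f_v\neq\xi_v$ exactly when all its children are raised and all its free slots match. A slot *matches* when the state of the gene in it equals its bit.

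The lock *opens* when all children of the root are raised. If it is open in no sample, its root is incomplete.

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $W$ count the locks of a given shape with $m=O(\log N)$ nodes, and put $\mu=2N2^{-\kappa m}$.*

*(a) $EW=(1+o(1))\mu$. If $\mu\to\infty$, then $W/\mu\to1$ in probability.*

*(b) Suppose $\mu\ge N^{3/4}$, and let $J=\lfloor N^{1/4}\rfloor$. If an event has probability $o(1)$, uniformly, conditional on any $J$ given disjoint placements being locks, then it has probability $o(1)$.*

We call this conditioning *planting* the locks, and call the remaining genes the *core*. The conditions defining the planted locks constrain each gene's choices separately. Consequently:

- The core evolves autonomously.
- Each lock gene fills its free slots with distinct uniformly chosen core genes.
- The combinations are uniform.
- These choices are mutually independent, and independent of the core and the initial states.

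We can therefore fix the entire core trajectory before choosing the combinations. If that trajectory ends, we extend its Boolean signals by constants.

The *drive* $g_v(t)$ of a non-root lock gene is the indicator that $f_v(t)\ne\xi_v$. In a Boolean network, $v$ is raised at time $t+1$ exactly when $g_v(t)=1$. In a switching network, $y_v=|x_v-\xi_v|$ satisfies

$$y_v(t)=e^{-t}y_v(0)+\int_0^te^{s-t}g_v(s)\,ds.\tag{1}$$

Almost surely $y_v(0)<1/2$, and $v$ can be raised only when $y_v\ge1/2$.

**Lemma 2.** *Fix the initial state of a lock and the signals in its free slots, and run it with each possible combination.*

*(a) At any time, at most one combination opens the lock. Likewise, at most one setting of the bits in the subtree of a non-root gene $v$ gives $g_v=1$.*

*(b) In a switching network, if the $\ell$ signals switch $s$ times in total during $[0,T)$, then at most $s+1$ combinations open the lock during $[0,T)$.*

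**Proof.** (a) We work upwards through the tree. A free slot matches for exactly one value of its bit. If each child of $v$ is raised for at most one setting at each time, then $g_v=1$ for at most one setting at each time. In a Boolean network, it follows that $v$ is raised for at most one setting. In a switching network, Eq. (1) shows that the levels $y_v,y_v'$ under two different settings satisfy

$$y_v(t)+y_v'(t)\le2e^{-t}y_v(0)+1-e^{-t}<1,\tag{2}$$

which gives the same conclusion.

(b) Consider any of the following events: a slot matches, a drive equals 1, a gene is raised, or the lock opens. Label each time by the unique setting, if any, that produces the event. Define its number of *changes* as the supremum of all $k$ for which there are labelled times $t_0<\dots<t_k<T$ with consecutive labels different.

For a slot, this is the number of switches. For a drive, or for the opening of the lock, it is at most the sum of the numbers for the $K$ inputs.

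Now suppose that $v$ is raised under one setting at $t_{i-1}$ and under a second at $t_i$. By Eq. (2), its level under the second setting is below $1/2$ at $t_{i-1}$. Its drive under that setting must therefore equal 1 somewhere in $(t_{i-1},t_i)$. Similarly, the label at $t_0$ labels the drive at some earlier time. Thus the raising of $v$ has no more changes than its drive. By induction, the opening of the lock has at most $s$ changes. ∎

For a Boolean lock of height $H$, opening at a time $t\ge H$ does not depend on the initial state of the lock. At such times it occurs for at most one combination even if $X(0)\ne\xi$.

Switching networks have a further property: a long chain of genes removes any bounded number of short pulses. The proof is in Appendix B.

**Lemma 3.** *For each integer $n\ge1$ and each $w>0$ there is an integer $r_0$, with $\ln r_0=O(w+1)$ for fixed $n$, such that the following holds. Let $v_1,\dots,v_r$ be non-root genes of a switching lock, each a child of the next, with $r\ge r_0$. If $v_r$ is raised at a time $t\ge2r$, then $g_{v_1}=1$ at $n$ times in $[t-2r,t]$ that are pairwise at least $w$ apart.*

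## 5. The amount of data needed for identification

Our main result requires no assumption about the dynamics.

**Theorem 1.** *Fix $K\ge2$ and $0<a<\alpha$. Suppose that the data comes from one time series and consists of*

*(a) the first $N^a$ samples of a random Boolean network; or*

*(b) the first $N^{1+a}$ samples of a random switching network; or*

*(c) samples of either type of network at any $N^a$ times prescribed independently of the network.*

*Then, with high probability, at least $N^{1-a/\alpha-o(1)}$ genes are incomplete. In cases (a) and (b), every inference method recovers the network with probability $o(1)$, even if it is told all the regulators.*

**Proof.** Take any shape with the least $m$ for which $2^\ell\ge N^a\log^2N$. Then $m=O(\log N)$ and $\mu=N^{1-a/\alpha-o(1)}$. Plant one lock and fix the core trajectory. In cases (a) and (c), Lemma 2(a) bounds the probability that the lock is open in some sample by $N^a2^{-\ell}=o(1)$.

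In case (b), put $Z=\lfloor N^{1+a}\rfloor$. The data ends no later than the $Z$th switch of the core, or the end of the core trajectory if there is no such switch. This time does not depend on the lock. Each free slot holds a uniform core gene, so the expected total number of switches in the free slots before this time is at most $\ell Z/(N-m)$. By Lemma 2(b), the lock opens with probability at most

$$2^{-\ell}\left(1+\frac{\ell Z}{N-m}\right)=O(1/\log N).$$

Summing over placements shows, in all three cases, that the expected number of locks open in some sample is $o(\mu)$. By Markov's inequality and Lemma 1(a), with high probability at least $\mu/2$ locks are never seen open. Their roots are distinct and incomplete.

Finally, changing one entry of a parity table gives a function with an odd number of ones, which still depends on all its inputs. In cases (a) and (b), changing unobserved entries leaves the recorded trajectory unchanged. Hence, with high probability, at least $2^{\mu/2}$ equally likely networks share the true regulators and produce the same data. ∎

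The corresponding lower bounds for the expected number of samples follow. They persist after conditioning on any event whose probability is bounded away from zero. Case (c) shows that no choice of sampling period brings the amount of data down to order $\log N$.

Restarting the network can bypass the obstruction, since the first samples of $O(K2^K\log N)$ independent runs already suffice (Perkins et al., 2006). The next result shows that polynomially long runs need essentially as many restarts, up to a factor of order $K$.

**Theorem 2.** *Fix $K\ge2$. Run a random Boolean network from $R\le2^{K-5}\ln N$ independent uniform initial states, for at most $N^{\alpha/5}$ steps each. With high probability, the combined data is insufficient.*

**Proof.** Take $\xi=0$. Use a shape in which every level except the last is full and the last has at least $2K$ nodes. We can choose $m\le(\log N)/(4\kappa)$ within $O(1)$ of this bound. Then $\mu\ge N^{3/4}$ and $2^\ell=\Theta(N^{\alpha/4})$.

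Plant $J=\lfloor N^{1/4}\rfloor$ locks and fix the core trajectories. The locks are now independent. Let $H$ be their height. A lock opens at some recorded time $t\ge H$ with probability at most $RN^{\alpha/5}2^{-\ell}=o(1)$, and this event does not involve its own initial states.

To open at a time $t<H$, a lock must start with all genes at distance $t+1$ from the root raised. In one run, this happens for some $t$ with probability at most

$$\sum_{k\ge1}2^{-K^k}+2^{-2K}\le2^{1-K}.$$

Each lock therefore stays closed in all runs with probability at least $(1-o(1))(1-2^{1-K})^R\ge N^{-1/8}/2$. With high probability one of the $J$ locks does so. Lemma 1(b) completes the proof. ∎

How far could $\alpha$ be increased by finding better obstructions? We can answer this for large $K$ when samples are independent but are taken after a transient.

For $P\in(0,1)$, put $L(P)=-\log(2\min(P,1-P))$. Define $P^{(0)}=1/2$. To obtain $P^{(k+1)}$, draw a function $f$ from our ensemble and $K$ independent copies of $P^{(k)}$. Then let $P^{(k+1)}$ be the probability that $f=1$ on independent bits with these means. The following lemma is proved in Appendix C.

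**Lemma 4.** *Fix $0<\varepsilon<1$ and let $\theta=(1-\varepsilon)2^K/K$. For all sufficiently large $K$,*

$$\sup_kE\,2^{\theta L(P^{(k)})}<\infty.$$

**Theorem 3.** *Let $\log\log N\le b=o(\log N)$. Run a random Boolean network from $M$ independent uniform initial states, and keep only the sample at time $b$ from each run.*

*(a) If $K\ge2$ and $M\le N^a$ with $0<a<\alpha$, then with high probability at least $N^{1-a/\alpha-o(1)}$ genes are incomplete.*

*(b) For each $\varepsilon>0$ and each sufficiently large fixed $K$, if $M\ge N^{(1+\varepsilon)\alpha}$, then with high probability at most $N^{o(1)}$ genes are incomplete.*

**Proof.** (a) Repeat the proof of Theorem 1(c) with $\xi=0$ and a shape of least height. That height is at most $\log m\le b$, so the remark after Lemma 2 applies to every sample.

(b) Since $\alpha\sim K2^{-K}$, we may choose $\theta$ in Lemma 4 with $1/\theta<(1+\varepsilon)\alpha$. Call a gene *tree-like* if tracing its regulators backwards for $b+1$ steps meets no gene twice. The expected number of other genes is $O(K^{2b+2})$, so with high probability there are only $N^{o(1)}$ of them.

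Given the network, the regulators of a tree-like gene have independent states at time $b$. Given only the wiring, their means $P_1,\dots,P_K$ are independent copies of $P^{(b)}$. Each row of the gene's table has probability at least $2^{-K-\sum_jL(P_j)}$.

By Lemma 4 and Markov's inequality, this quantity falls below $2^{-K}(N\log N)^{-1/\theta}$ with probability $O(1/(N\log N))$. With high probability that happens for no tree-like gene. The chance that the data then misses any row of any tree-like gene is at most

$$N2^K\exp\left(-M2^{-K}(N\log N)^{-1/\theta}\right)=o(1).\qquad∎$$

## 6. Switching networks whose genes decorrelate

The estimate $O(2^KN\log N)$ rests on the idea that genes keep switching and forget their past states. We now show that if even a fixed fraction of the genes does this, the amount of data needed exceeds every polynomial.

Call a set of times *$\Delta$-separated* if they are pairwise at least $\Delta$ apart. A time series is *$(\delta,n,\Delta)$-decorrelating* if there is a set $S$ of at least $\delta N$ genes with the following property. For any $n$ $\Delta$-separated times in the recorded interval, at most a fraction $(3/5)^n$ of $S$ has the same Boolean state at all $n$ times. For independent fair bits the fraction would be about $2^{1-n}$, which is smaller when $n\ge4$. The set $S$ may depend on the network and its trajectory.

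**Theorem 4.** *Fix $K\ge3$, $0<\delta\le1$ and $C>0$. For every sufficiently large fixed $n$ and every fixed $\Delta>0$, with high probability no initial segment of at most $N^C$ samples from a random switching network is both sufficient and $(\delta,n,\Delta)$-decorrelating.*

**Proof.** Put $h=\ln8$ and $\beta=\frac35\sqrt{7/3}<1$. Choose $\gamma>0$, and then $n$, so that

$$\kappa\gamma\le\frac14,\qquad K\gamma\log\frac4\delta\le\frac18,\qquad \frac{n\gamma\log(1/\beta)}{16K^2}\ge C+2.\tag{3}$$

*The shape.* For an integer $d$, let $w=\Delta+dh$, and let $r=r_0(n,w)$ be given by Lemma 3. Since $\ln r=O(d)$, we can fix $d$ so large that

$$\left(\tfrac83(4r+h)\right)^n\beta^{nK^d}\le\tfrac37\beta^{nK^d/2}.\tag{4}$$

A *filter* is a path $v_1,\dots,v_{2r}$, each node a child of the next. Each $v_j$ also has as a child the top of its own *side tree*, a complete $K$-ary tree with $d$ levels of genes. All other slots are free. A filter has $B\le2rK^d$ nodes.

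Our shape is a complete $K$-ary tree with $\lambda$ levels, with the top of a filter in each of its $K^\lambda$ bottom slots. Take the largest $\lambda$ for which $m\le\gamma\log N$. For large $N$,

$$\frac{\gamma\log N}{2K}\le m\le2BK^\lambda,\qquad\lambda=O(\log\log N),\qquad\mu\ge N^{3/4}.$$

*Conditioning.* Plant $J=\lfloor N^{1/4}\rfloor$ locks. We may fill their free slots independently, allowing repetitions, since this changes probabilities by $O(mJ/N)=o(1)$.

Fix the core trajectory. Consider pairs $(S,T)$ consisting of at least $\delta N/2$ core genes and a time $T\le N^{C+1}$, such that the decorrelation property holds on $[0,T)$ with $2(3/5)^n$ in place of $(3/5)^n$. Choose a pair with $T$ largest. This choice depends only on the core.

Every decorrelating segment of at most $N^C$ samples ends by time $T$. Indeed, none of its intervals between switches can last longer than $n\Delta$, so its duration is at most $N^{C+1}$. Deleting the $o(N)$ lock genes from its witnessing set then gives an admissible pair.

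Call a lock *favourable* if all its free slots hold genes of $S$ and all its genes have $y_v(0)\le1/4$. By Eq. (3), this has probability at least

$$(\delta/2)^\ell2^{-m}\ge(\delta/4)^{Km}\ge N^{-1/8}.$$

We will show that a favourable lock opens during $[0,T)$ with probability $o(1)$, uniformly in the core trajectory. The $J$ locks are independent given the core, so with high probability one of them stays closed. Lemma 1(b) then proves the theorem.

Condition on a lock being favourable, and on its initial levels. Its free slots hold independent uniform members of $S$, and disjoint subtrees remain independent. All times below lie in $[0,T)$.

*An averaging inequality.* For $t>0$, let $\nu_t$ be the probability measure on $[\max(0,t-h),t]$ with density proportional to $e^s$. Then

$$v\text{ raised at time }t\quad\Longrightarrow\quad\int g_v\,d\nu_t\ge\frac37.\tag{5}$$

For $t\ge h$ this follows from $y_v(t)\le\frac18+\frac78\int g_v\,d\nu_t$. For $t<h$, Eq. (1) and $y_v(0)<1/2$ give the stronger bound $1/2$. For $t\ge h$, Eq. (5) also implies that $g_v=1$ on a subset of $[t-h,t]$ of Lebesgue measure at least $3/8$.

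*Side trees.* Let $q_k$ be the supremum of the probability that the top of a $k$-level subtree of a side tree is raised at $n$ given $(\Delta+kh)$-separated times. Let $q_0$ be the corresponding supremum for a free slot to match. Matching at all $n$ times requires the gene's states to agree with one another and with a fair bit, so $q_0\le(3/5)^n$.

Multiplying Eq. (5) over the $n$ times and taking expectations gives $q_{k+1}\le(7/3)^nq_k^K$. Since $K\ge3$, the numbers $\tilde q_k=(7/3)^{n/2}q_k$ satisfy $\tilde q_{k+1}\le\tilde q_k^K$, with $\tilde q_0\le\beta^n$. Hence $q_k\le\beta^{nK^k}$.

Let $t\ge4r+h$, and suppose that the top of a side tree is raised at some $n$ $w$-separated times in $[t-4r,t]$. Consider the $(w-h)$-separated tuples in $[t-4r-h,t]^n$ at all of whose coordinates its drive equals 1. By the averaging inequality, they have Lebesgue measure at least $(3/8)^n$. The expected measure of such tuples is at most $(4r+h)^nq_{d-1}^K$. By Markov's inequality and Eq. (4), the supposed event has probability at most $\frac37\beta^{nK^d/2}$.

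*Filters.* Suppose that $v_{2r}$ is raised at a time $t\ge4r+h$. Apply Lemma 3 to the path $v_j,\dots,v_{2r}$ for each $j\le r$. The drive of $v_j$ equals 1 only when the top of its side tree is raised, so the event just bounded occurs in $r$ independent side trees. Therefore

$$\Pr(v_{2r}\text{ raised at time }t)\le\tfrac37\beta^{nrK^d/2}\le\tfrac37\beta^{nB/4}.$$

*The whole lock.* Let $p_k$ be the supremum, over $t\ge4r+(k+1)h$, of the probability that a gene $k$ levels above the filter tops is raised at time $t$. Eq. (5) gives $p_{k+1}\le\frac73p_k^K$, and so $\frac73p_k\le\beta^{nBK^k/4}$.

Let $v$ be a child of the root and put $t_0=4r+\lambda h$. For $s\ge t_0$, Eq. (3) gives

$$\Pr(g_v(s)=1)\le p_{\lambda-2}^K\le\beta^{nm/(8K)}\le N^{-C-2}.$$

For $s<t_0$, Lemma 2(a) bounds the same probability by $2^{-\ell/K}$. Since $y_v(0)\le1/4$, Eq. (1) shows that $v$ can be raised before time $T$ only if $\int_0^Tg_v\ge1/4$. The lock thus opens with probability at most

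$$4\left(t_02^{-\ell/K}+N^{C+1}N^{-C-2}\right)=o(1).\qquad∎$$

## 7. Discussion

Exact identification is governed by the least informative genes, which average switching statistics do not describe. A lock with $m$ genes is exponentially rare in $m$, but it is also exponentially hard to open. A network of $N$ genes contains locks with $m$ of order $\log N$, and these force a power of $N$ in the sample complexity.

The effect is asymptotic and does not conflict with the simulations of Perkins et al. (2006). Those simulations used restarts, and for $K=5$ and $N\le50$ we have $N^\alpha<2$. Our bounds also leave open the possibility of identifying most genes quickly.

Restricting to canalyzing functions does not remove the obstruction. The count of incomplete genes in Theorem 1 holds for functions drawn uniformly from any subclass containing all functions that take one of their values on a single row. One replaces $D$ by the size of the subclass and parity by any fixed member. A smaller class gives a larger $\alpha$.

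Two questions remain. We have no matching upper bound for a single time series, since Theorem 3(b) concerns only the coverage of truth tables by independent samples. We also have not proved that random switching networks decorrelate. Suppose they do so with high probability over polynomially many samples, for one $\delta>0$ and arbitrarily large $n$, with $\Delta$ allowed to depend on $n$. Theorem 4 would then give an unconditional superpolynomial lower bound.

## Appendix A. Proof of Lemma 1

Distinct locks of the same shape are disjoint. Following outgoing edges from a common gene would lead to a common root, and the root determines the placement. Hence the falling factorial $(W)_j$ counts ordered $j$-tuples of disjoint locks.

Fix $j\le N^{1/4}$ disjoint placements, using $Q=mj$ genes. The following three requirements are independent.

- The other genes avoid these $Q$ genes as regulators. This has probability $\exp(-KQ+O(Q^2/N))$.
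- The placed genes choose their prescribed children and fill their free slots outside the $Q$ genes. This has probability $N^{-(m-1)j}(1+O(Q^2/N))$.
- The functions have the required form. Distinct combinations give distinct assignments of functions, all depending on every input, so this has probability $(2^\ell D^{-m})^j$.

There are $N^Q(1+O(Q^2/N))$ tuples of placements, and $Ne^{-Km}2^\ell D^{-m}=\mu$. Thus

$$E(W)_j=\mu^j\left(1+O(m^2j^2/N)\right).$$

The cases $j=1,2$ give $E(W/\mu-1)^2=O(1/\mu+m^2/N)$, proving (a).

In (b), Chebyshev's inequality gives $|W/\mu-1|\le N^{-1/3}$ with high probability, and then $(W)_J\ge\mu^J/2$ for large $N$. So for any event $\mathcal E$,

$$\Pr(\mathcal E)\le o(1)+2\mu^{-J}E\left[(W)_J\mathbf 1_{\mathcal E}\right].$$

The last expectation is at most $E(W)_J$ times the largest probability of $\mathcal E$ after planting. ∎

## Appendix B. Proof of Lemma 3

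Write $g_j=g_{v_j}$, and let $g_{r+1}$ be the indicator that $v_r$ is raised. Express $g_j(s)$ in the variable $u=2^{r+1-j}e^{s-t}$, which is halved at each step along the path. Suppose that the $n$ separated times do not exist. We must show that $g_{r+1}$ vanishes at $u=1$.

*How gaps propagate.* The quantity $U=uy_{v_j}$ satisfies $dU/du=g_j$ and $U\le u$. The gene is not raised where $U<u/2$.

If $g_j=0$ on $(a,b)$, then $U(u)\le a+(u-b)_+$ for $u\ge a$. After halving the variable, we obtain

$$g_{j+1}=0\quad\text{on }(a,\ b-a).\tag{B.1}$$

If also $g_j=0$ on $(c,d)$, where $a<b\le c<d$, then $U(u)\le a+c-b+(u-d)_+$ for $u\ge a$. Hence

$$g_{j+1}=0\quad\text{on }\big(a+c-b,\ d-(a+c-b)\big).\tag{B.2}$$

*Grouping the pulses.* For $g_1$, the window $[2^{-r},2^r]$ corresponds to times within $[t-2r,t]$. A maximal $w$-separated set of times in this window with $g_1=1$ has fewer than $n$ members. We can therefore cover all points of the window where $g_1=1$, together with the points $2^{-r},1,2^r$, by at most $n+2$ closed subintervals. Each has ratio of endpoints at most $\rho=\lceil e^{2w}\rceil$.

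Whenever two intervals overlap or are separated by a gap of ratio less than $8\rho$, replace them by their convex hull and replace $\rho$ by $8\rho^3$. After at most $n+1$ mergers, all intervals have ratio at most $\rho$ and all gaps have ratio at least $8\rho$. Here $\rho\le\rho_*(n,w)$, for an integer $\rho_*$ with $\ln\rho_*=O(w+1)$ for fixed $n$.

Set $r_0=8\rho_*$. The three added points then lie in different intervals, so at least one interval is neither first nor last.

*Removing the pulses.* Let $[b_0,c_0]$ be any such interior interval, with adjacent gaps $(a,b_0)$ and $(c_0,d_0)$. Follow these gaps for $2\rho$ steps, writing $(a,b)$ and $(c,d)$ for their current positions. Use Eqs. (B.1) and (B.2) until they overlap, and then use Eq. (B.1) on their union.

At each step $d$ decreases by at most $c_0$, so it remains above $d_0/2>c_0$. Until the gaps overlap, $b$ decreases by $a$ per step, and $c-b$ decreases by

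$$b-2a\ge b_0-4\rho a\ge b_0/2.$$

Initially $c-b\le(\rho-1)b_0$, so the gaps overlap within $2\rho$ steps. Thus $g_{2\rho+1}=0$ on $(a,d_0/2)$.

The resulting gaps for consecutive interior intervals overlap. Their union is an interval $(a',d')$ with $a'\le\rho2^{-r}$ and $d'\ge2^r/(2\rho)$. Applying Eq. (B.1) for the remaining steps gives $g_{r+1}=0$ on $(a',d'-ra')$. Since $r\ge8\rho$, we have $ra'<1$ and $d'>2$, so this interval contains $1$. ∎

## Appendix C. Proof of Lemma 4

Asymptotic notation here refers to $K\to\infty$. Put $\eta=K^{-1/2}$, and call a mean $P$ *good* if $L(P)\le\eta$, and *bad* otherwise. The good means form an interval and satisfy $|2P-1|\le\eta$.

*Good inputs.* Fix good input means. The probabilities $\pi(z)$ of the rows satisfy

$$\sum_z\pi(z)^2\le2^{-K}(1+\eta^2)^K\le e2^{-K},\qquad\min_z\pi(z)\ge2^{-K-\sqrt K}.$$

Let $P=\sum_z\pi(z)f(z)$ and $L=L(P)$. If $L>x$, then $|P-1/2|>\min(x,1)/4$. At least half of all Boolean functions depend on every input. Hoeffding's inequality therefore gives an absolute constant $c\in(0,1)$ such that

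$$\Pr(L>x)\le4\cdot2^{-c\min(x,1)^22^K}.\tag{C.1}$$

After decreasing $c$, the same bound holds for the mean of either half of the table obtained by fixing one input to 0 or 1.

Cover $(\eta,cK/4]$ by $O(\log K)$ ranges $(x,2x]$ with $\eta\le x\le cK/4$. For large $K$ we have $2\theta x\le\frac c2\min(x,1)^22^K$. By Eq. (C.1), each range contributes at most $4\cdot2^{-c2^K/(2K)}$ to $E\,2^{\theta L}$.

If $L>cK/4$, then $f$ takes one of its values on at most $2^{K+\sqrt K-cK/4}=o(2^K)$ rows. This has probability at most $2^{-(1-o(1))2^K}$. Since $f$ is nonconstant, $L\le K+\sqrt K$, so this range contributes at most $2^{-(\varepsilon-o(1))2^K}$. Altogether,

$$E[2^{\theta L};\,L>\eta]\le\omega:=2^{-c2^K/(3K)}.\tag{C.2}$$

Put $A=2^{\theta\eta}\le2^{2^K/K^{3/2}}$, and note that $2^KA\omega\to0$.

*Induction.* We claim that $E[2^{\theta L};\,L>\eta]\le2\omega$ for $L=L(P^{(k)})$ and all $k$. This is clear for $k=0$. Assume it for the input means $P_1,\dots,P_K$.

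Let $\tilde L$ be the value of $L$ obtained, for the same $f$, by replacing each bad input mean with $1/2$. Comparing row probabilities gives

$$L\le\tilde L+\sum_{j\text{ bad}}L(P_j).$$

Conditional on the input means, Eq. (C.2) applies to $\tilde L$. We split the expectation by the number of bad inputs.

- The case of no bad input contributes at most $\omega$.
- The case of two or more contributes at most $2^K(2\omega)^2(A+\omega)=o(\omega)$.
- With exactly one bad input, the output mean is a convex combination of the two half-table means obtained by fixing that input. It can be bad only if one of these is bad, which has probability at most $\omega$ by Eq. (C.1). This case contributes at most $K(2\omega)(A\omega+\omega)=o(\omega)$.

These bounds are uniform in $k$, so the claim holds for large $K$. Hence $E\,2^{\theta L(P^{(k)})}\le A+2\omega$ for all $k$. ∎
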